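\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dyn}{\textnormal{\textsc{dynamic}}}
\newcommand{\hull}{\textnormal{\textsc{hull}}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Online Covering with Arbitrarily Many Predictions:\\ Dimension Bounds and Exact Competitive Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anand, Ge, Kumar, and Panigrahi showed that online covering with $k$ predictions per step has competitive ratio $\Theta(\log k)$ against the best sequence of predictions. We show that the ratio is governed by the geometry of the predictions rather than their number. If the predictions in each step form a set of dimension at most $D$, a deterministic algorithm achieves the ratio $\ln D+\ln\ln D+O(1)$. Here $D\le k-1$ always, the number of predictions may be infinite, and the benchmark may use convex combinations of predictions. We then determine the \emph{exact} optimal ratio for \emph{every} class of covering constraints with $0/1$ predictions. It is the value of an explicit optimization problem over functions of one variable. Our algorithm comes arbitrarily close to this value, and no randomized algorithm does better, even with unit costs.
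\end{abstract}

\section{Introduction}

An online algorithm commits to decisions before it has seen its whole input, and worst-case analysis charges it heavily for doing so. Machine-learned predictions offer a way around these lower bounds~\cite{LV}. Often many predictions are available, and the algorithm should do nearly as well as the best of them.

For covering problems, Anand, Ge, Kumar, and Panigrahi~\cite{AGKP} showed that consulting $k$ predictions costs a factor of $\Theta(\log k)$. Their lower bound uses predictions that have nothing in common. Large families of predictions are rarely of this kind. For example, a single model with three tunable parameters yields infinitely many predictions, and a bound of $O(\log k)$ then says nothing. In this paper, we ask what it really costs to consult a given family of predictions.

\paragraph{The Online Covering Framework.}
In online covering, constraints $a\cdot x\ge1$ with $a\ge0$ arrive one at a time. The algorithm satisfies them by raising variables, and tries to keep the final cost small. Without predictions, the best ratio for fractional solutions is $\Theta(\log d)$, where $d$ is the largest number of variables in a constraint~\cite{AAABN,BN,GN}. With predictions, each constraint comes with a set of feasible \emph{suggestions}. The \dyn{} benchmark of~\cite{AGKP} is the cheapest solution that follows some suggestion in every step.

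\paragraph{Comparison with Prior Work on Online Covering with Predictions.}
Bamas, Maggiori, and Svensson~\cite{BMS} and Grigorescu \emph{et al.}~\cite{GLSSZ} treat one predicted solution. The main theorem of~\cite{AGKP} is the ratio $O(\log k)$ against \dyn. Nguyen~\cite{Nguyen} obtains $O(\log k)$ for $0$-$1$ covering problems against a time-varying linear combination of $k$ experts, with a further objective-dependent factor for non-linear costs. Both bounds grow with the number of predictions, however these are related to each other.

\paragraph{Comparison with Work without Predictions.}
We draw on three lines of work.
\begin{itemize}
\item[--] Kesselheim, Molinaro, Patton, and Singla~\cite{KMPS} analyze online set cover, including with Lov\'asz extension objectives, by truncating the posterior of the optimum and applying Doob's inequality. The minimax theorem then shows that a good algorithm exists. The thresholds $\theta$ and weights $1/\theta$ in our algorithm come from this viewpoint, but we replace the posterior by the minimizer of an explicit function. That function is built from Bach's quantile extension of submodular functions~\cite{Bach}.
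\item[--] Tang and Zhang~\cite{TZ} proved the tight lower bound of $2$ for online vertex cover under edge arrivals, using the blueprints of Assadi, Jiang, and Xiang~\cite{AJX}. This is one case of our formula. We borrow their device of indexing variables by long strings and joining variables that share a suffix.
\item[--] Offline, the optimal approximation ratio of every constraint satisfaction problem is characterized under the Unique Games Conjecture~\cite{Rag}, and there is a version for covering problems~\cite{KMTV}. Our formula is an unconditional online counterpart for fractional covering.
\end{itemize}

\paragraph{Our Contributions.}
We give one algorithm (Section~\ref{sec:alg}), whose only parameter is a measure on $[0,1]$.
\begin{itemize}
\item[--] We replace $O(\log k)$ by $\ln D+\ln\ln D+O(1)$, where $D\le k-1$ is the dimension of the suggestions. Thus, any number of suggestions of bounded dimension can be combined at constant cost. The bound holds against a stronger benchmark than \dyn.
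\item[--] For every class of constraints with $0/1$ suggestions, we give a formula for the optimal ratio. Our algorithm supplies the upper bound, and a single construction supplies the lower bound for all classes (Section~\ref{sec:lower}).
\end{itemize}
Evaluating the formula for \textbf{set cover} shows that our bound is optimal in every dimension (Section~\ref{sec:sc}). Evaluating it for suggestions that overlap gives exact constant ratios with no restriction on their number or dimension (Section~\ref{sec:overlap}). Finally, the dimension bound extends to box constraints and \textbf{facility location} (Section~\ref{sec:box}).

\section{The Online Covering Framework}

\subsection{Problem Statement}

Vectors are compared coordinatewise, and $\vee,\wedge$ denote the coordinatewise maximum and minimum. The algorithm maintains $x\in[0,1]^n$, which starts at $0$ and may only increase. In step $j$, it receives a constraint $K_j\subseteq[0,1]^n$ and a non-empty compact set $V_j\subseteq K_j$ of suggestions. It must then ensure $x\in K_j$. At the end, it pays $c(x)$.

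In~\cite{AGKP}, $K_j=\{x:a_j\cdot x\ge1\}$, $|V_j|\le k$, and $c$ is linear with non-negative coefficients. The reader may keep this case in mind. Our proofs only require that
\begin{itemize}
\item[--] $K_j$ is closed, convex, and upward closed in $[0,1]^n$, and
\item[--] $c$ is continuous, non-decreasing, convex, and submodular, with $c(0)=0$.
\end{itemize}
Submodularity means $c(x\vee y)+c(x\wedge y)\le c(x)+c(y)$. The benchmarks are
\begin{align*}
\dyn&=\min\{c(x):\ \forall j\ \exists v\in V_j,\ x\ge v\},\\
\hull&=\min\{c(x):\ \forall j\ \exists v\in \conv V_j,\ x\ge v\}.
\end{align*}
If $\opt$ is the offline fractional optimum, then $\opt\le\hull\le\dyn$. Randomized algorithms face an oblivious adversary.

\paragraph{The Dimension of a Step.}
Step $j$ has \emph{dimension at most $D$} if there are a compact convex set $P\subseteq\mathbb R^D$ and a continuous map $g:P\to K_j$ with convex coordinates such that every $v\in V_j$ satisfies $v\ge g(p)$ for some $p\in P$. The pair $(P,g)$ may change from step to step, and the algorithm does not need to know it.

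The basic example is that $V_j$ lies in a $D$-dimensional affine space; then $g$ is an affine parametrization of $\conv V_j$. In particular, the dimension is at most $k-1$, and at most the rank of the matrix of suggestions. The definition also covers non-linear families, such as the feasible outputs $g_i(p)=\max\{0,w_i\cdot p+b_i\}$ of a model with $D$ parameters.

\paragraph{Classes of Instances.}
A \emph{template} of arity $d$ is a pair $(K,V)$, where $K\subseteq[0,1]^d$ is closed, convex, and upward closed, and $\emptyset\ne V\subseteq K\cap\{0,1\}^d$. To \emph{apply} it to a tuple of $d$ distinct variables is to impose $K$ on them and to suggest the vectors of $V$, padded with zeros. A \emph{class} $\cT$ is any set of templates, possibly of unbounded arity. In a \emph{$\cT$-instance}, every step applies a template from $\cT$.

\subsection{Our Results}

For an integer $r\ge1$, define
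\[
R_r=\inf_{\lambda>1}\ \frac{(\lambda+r-1)\ln\lambda}{\lambda-1}.
\]
Then $R_1=1$, $R_2=2$, $R_3\approx2.75$, and $R_r=\ln r+\ln\ln r+O(1)$ for $r\ge2$.\footnote{For the upper bound, take $\lambda=1+r\ln r$. If $\lambda\ge\sqrt r$, the expression is at least $\ln\lambda+\frac{r\ln r}{2\lambda}\ge1+\ln\frac{r\ln r}{2}$. If $\lambda<\sqrt r$, it is at least $\frac12\sqrt r\ln r$, because $\frac{\ln\lambda}{\lambda-1}$ is decreasing.} Our first theorem removes the dependence on the number of suggestions.

\begin{theorem}\label{thm:dim}
For every $D\ge0$ and $\eps>0$, there is a deterministic online algorithm whose cost is at most $(R_{D+1}+\eps)\cdot\hull$ whenever all steps have dimension at most $D$. No randomized algorithm has a ratio below $R_{D+1}$ on these instances, even against \dyn.
\end{theorem}

Dimension is only one way in which suggestions can be related. Our second theorem accounts for all of them when the suggestions are integral. For a non-decreasing function $h:[0,1]\to[0,1]$, write $h(y)=(h(y_1),\dots,h(y_d))$ and
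\[
\rho(h)=h(1)+\int_0^1\frac{h(u)}{u^2}\,du .
\]
Call $h$ \emph{valid} for $\cT$ if $h(y)\in K$ for all $(K,V)\in\cT$ and all $y\in\conv V$. Let
\[
\rho(\cT)=\inf\{\rho(h):\ h\text{ is valid for }\cT\}\in[0,\infty].
\]

\begin{theorem}\label{thm:exact}
For every class $\cT$, the optimal competitive ratio on $\cT$-instances against \dyn{} is $\rho(\cT)$. That is:
\begin{itemize}
\item[(a)] if $\rho(\cT)<\infty$, then for every $\eps>0$ some deterministic algorithm has ratio $\rho(\cT)+\eps$;
\item[(b)] no randomized algorithm has a ratio below $\rho(\cT)$, even for $c(x)=\sum_ix_i$.
\end{itemize}
\end{theorem}

At the loss of a constant factor, the first algorithm can be made robust, and it need not know $D$ in advance.

\begin{theorem}\label{thm:robust}
Suppose that a bound $D_j$ on the dimension of step $j$, such as the affine dimension of $V_j$, becomes known when that step arrives. Let $D=\max_jD_j$. Given an $\alpha$-competitive algorithm without predictions, there is an online algorithm of cost $O(\min\{\log(D+2)\cdot\hull,\ \alpha\cdot\opt\})$.
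\end{theorem}

The upper bounds are proved in the next section, and Theorem~\ref{thm:exact}(b) in Section~\ref{sec:lower}. The lower bound in Theorem~\ref{thm:dim} is derived from it in Section~\ref{sec:sc}.

\section{Online Covering Algorithm}\label{sec:alg}

Imagine that we had a belief $\mu$ about which suggestion the benchmark follows. We could fix a confidence level $\theta$ and buy everything that the benchmark owns with probability at least $\theta$. A $\theta$ fraction of our spending would then be useful. Our algorithm keeps one such solution for every $\theta$, and outputs a weighted average of them. Since no belief is given, it computes one.

For a probability measure $\mu$ on $[0,1]^n$ and $u\in(0,1]$, define the quantile vector $q_u(\mu)$ by
\[
q_u(\mu)_i=\max\{z\in[0,1]:\ \mu\{y:y_i\ge z\}\ge u\}.
\]
Set $q_u(\mu)=\one$ for $u\le0$ and $q_u(\mu)=0$ for $u>1$. Then $q_u(\mu)$ is non-increasing in $u$, and for all real $u$ and all $z\in(0,1]$,
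\begin{equation}\label{eq:quant}
q_u(\mu)_i\ge z\iff\mu\{y:y_i\ge z\}\ge u .
\end{equation}
The parameter of the algorithm is an atomless measure $\nu$ on $(0,1)$, of total mass at most $1$, with
\[
\rho(\nu):=\int\frac{d\nu(\theta)}{\theta}<\infty .
\]

\begin{framed}
\noindent\textbf{Algorithm 1: Online Covering Algorithm}\\
\textbf{Offline:} Set $Q_\theta=0\in[0,1]^n$ for every $\theta\in(0,1)$.\\
\textbf{Online:} In step $j$, let $G_\theta(y)=c(Q_\theta\vee y)-c(Q_\theta)$.
\begin{enumerate}
\item Choose a probability measure $\mu$ on $V_j$ that minimizes
\[
\Phi(\mu)=\int\left(\int_\theta^1G_\theta(q_u(\mu))\,du\right)\frac{d\nu(\theta)}{\theta}.
\]
\item Replace each $Q_\theta$ by $Q_\theta\vee q_\theta(\mu)$.
\item Set $x=\int Q_\theta\,d\nu(\theta)$.
\end{enumerate}
\end{framed}

Throughout a step, $G_\theta$ refers to the value of $Q_\theta$ before the update. It is continuous, non-decreasing, and submodular, with $G_\theta(0)=0$ and $G_\theta\le c(\one)$. The vector $Q_\theta$ is monotone in $\theta$, hence measurable.

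The minimizer exists. Indeed, the probability measures on $V_j$ form a weakly compact set. Weak convergence implies convergence of $q_u$ for almost every $u$, so $\Phi$ is continuous by dominated convergence.

The output lies in $[0,1]^n$ and never decreases. Since $K_j$ is upward closed, the output is feasible in step $j$ provided that
\begin{equation}\label{eq:feas}
\int q_\theta(\mu)\,d\nu(\theta)\in K_j .
\end{equation}
We first show that in low dimension, a trimmed mean satisfies~\eqref{eq:feas} for every $\mu$. The argument adapts the proof of Rado's centerpoint theorem~\cite{Rado} from Helly's theorem. A related inequality for trimmed means of sums appears in~\cite{ELW}.

\begin{lemma}\label{lem:helly}
Suppose step $j$ has dimension at most $D$. Let $0<\delta<\frac1{D+1}$ and $b=1-D\delta$. For every probability measure $\mu$ on $\conv V_j$,
\[
\bar q:=\frac1{b-\delta}\int_\delta^bq_\theta(\mu)\,d\theta\ \in\ K_j .
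\]
\end{lemma}
\begin{proof}
Let $(P,g)$ witness the dimension bound, and let $C_i=\{p\in P:g_i(p)\le\bar q_i\}$. These are compact convex subsets of $\mathbb R^D$. A point $p$ common to all of them gives $\bar q\ge g(p)\in K_j$. By Helly's theorem, it therefore suffices to show that $\bigcap_{i\in I}C_i\neq\emptyset$ whenever $|I|\le D+1$.

Draw $v$ from $\mu$. Breaking ties with independent randomness, we obtain for each $i$ a uniform variable $U_i\in(0,1)$ such that $v_i=q_{U_i}(\mu)_i$ almost surely. Let $A$ be the event that $U_i>\delta$ for all $i\in I$. Then
\[
\Pr[A]\ge1-(D+1)\delta=b-\delta .
\]
For $i\in I$, the conditional density of $U_i$ given $A$ thus vanishes below $\delta$ and is at most $1/(b-\delta)$. As $q_u(\mu)_i$ is non-increasing in $u$, we get $\E[v_i\mid A]\le\bar q_i$.

The set $\{y\in[0,1]^n: y\ge g(p)\text{ for some }p\in P\}$ is compact, and it is convex because each $g_i$ is convex. It contains $V_j$, so it contains $\E[v\mid A]$. Any $p$ with $g(p)\le\E[v\mid A]$ lies in $\bigcap_{i\in I}C_i$.
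\end{proof}

We now bound the cost, for an arbitrary $\nu$. Define the \emph{spending} of the algorithm as $\int c(Q_\theta)\,d\nu(\theta)$. By Jensen's inequality, with any missing mass of $\nu$ placed on the vector $0$, the cost $c(x)$ is at most the spending. In one step, the spending rises by $\int G_\theta(q_\theta(\mu))\,d\nu(\theta)$. The choice of $\mu$ lets us charge this increase to any one of the suggestions.

\begin{lemma}\label{lem:cost}
Let $\mu$ be chosen in step $j$, and write $q_u=q_u(\mu)$. For every $v\in V_j$,
\[
\int G_\theta(q_\theta)\,d\nu(\theta)\le\int G_\theta(v\wedge q_\theta)\,\frac{d\nu(\theta)}{\theta}.
\]
\end{lemma}
\begin{proof}
For $\eps>0$, let $\mu'$ be obtained from $\mu$ by adding mass $\eps$ at $v$ and dividing by $1+\eps$. By~\eqref{eq:quant},
\[
q_u(\mu')=q_w\vee(v\wedge q_{w-\eps}),\qquad\text{where }w=(1+\eps)u .
\]
Since $q_w\le q_{w-\eps}$, we have $q_w\wedge(v\wedge q_{w-\eps})=v\wedge q_w$. Submodularity gives
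\[
G_\theta(q_u(\mu'))\le G_\theta(q_w)+G_\theta(v\wedge q_{w-\eps})-G_\theta(v\wedge q_w).
\]
All terms vanish for $w>1+\eps$. Integrating over $w\ge(1+\eps)\theta$, we obtain
\[
(1+\eps)\int_\theta^1G_\theta(q_u(\mu'))\,du
\le\int_{(1+\eps)\theta}^\infty G_\theta(q_w)\,dw+\int_{(1+\eps)\theta-\eps}^{(1+\eps)\theta}G_\theta(v\wedge q_w)\,dw .
\]
Now integrate against $d\nu(\theta)/\theta$. The left side becomes $(1+\eps)\Phi(\mu')$, which is at least $\Phi(\mu)$. Subtracting the first term on the right from both sides leaves
\begin{equation}\label{eq:eps}
\int\left(\int_\theta^{(1+\eps)\theta}G_\theta(q_w)\,dw\right)\frac{d\nu(\theta)}\theta
\le\int\left(\int_{(1+\eps)\theta-\eps}^{(1+\eps)\theta}G_\theta(v\wedge q_w)\,dw\right)\frac{d\nu(\theta)}\theta .
\end{equation}
Divide by $\eps$ and let $\eps\to0$. If $u\mapsto q_u$ is continuous at $\theta$, the inner terms tend to $\theta\,G_\theta(q_\theta)$ and $G_\theta(v\wedge q_\theta)$. This excludes only countably many $\theta$, and $\nu$ is atomless. The inner terms are bounded by $c(\one)$ and $\rho(\nu)<\infty$, so dominated convergence completes the proof.
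\end{proof}

As in~\cite{AGKP}, we use a potential that stores the part of the benchmark not yet bought; a similar residual cost is used for submodular objectives in~\cite{KY}. Let $x^*$ attain \dyn, and define
\[
\phi=\int\bigl(c(x^*)-c(x^*\wedge Q_\theta)\bigr)\,\frac{d\nu(\theta)}\theta .
\]
The potential is non-negative, and its initial value is $\rho(\nu)\cdot\dyn$.

\begin{lemma}\label{lem:pot}
In each step, $\phi$ falls by at least the increase in spending. Hence, the cost of Algorithm~1 is at most $\rho(\nu)\cdot\dyn$.
\end{lemma}
\begin{proof}
Pick $v\in V_j$ with $v\le x^*$, and let $Q'_\theta=Q_\theta\vee q_\theta$. Apply submodularity to $x^*\wedge Q'_\theta$ and $Q_\theta$, whose minimum is $x^*\wedge Q_\theta$. This gives
\[
c(x^*\wedge Q'_\theta)-c(x^*\wedge Q_\theta)\ \ge\ G_\theta(x^*\wedge Q'_\theta)\ \ge\ G_\theta(v\wedge q_\theta).
\]
Integrate against $d\nu(\theta)/\theta$ and use Lemma~\ref{lem:cost}. Summing over the steps proves the second claim.
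\end{proof}

Both upper bounds now follow by choosing $\nu$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dim}]
For $\lambda>1$, let $\delta=1/(\lambda+D)$, so that $b=1-D\delta=\lambda\delta$. Let $\nu$ be the uniform probability measure on $(\delta,b)$. Run Algorithm~1 with $\conv V_j$ in place of $V_j$. The solution is feasible by Lemma~\ref{lem:helly}. By Lemma~\ref{lem:pot}, its cost is at most $\rho(\nu)\cdot\hull$, where
\[
\rho(\nu)=\frac{\ln(b/\delta)}{b-\delta}=\frac{(\lambda+D)\ln\lambda}{\lambda-1}.
\]
Choose $\lambda$ so that this is at most $R_{D+1}+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Let $h$ be valid with $\rho(h)<\infty$. Extend it by $h(u)=h(1)$ for $u>1$, so that $\rho(h)=\int_0^\infty h(u)u^{-2}du$. In particular, $h(u)\le\rho(h)\,u$. For $\eta>0$, let
\[
\tilde h(u)=\frac1\eta\int_1^{1+\eta}h(su)\,ds .
\]
This function is continuous and non-decreasing, with $\tilde h(0)=0$, $h\le\tilde h\le1$, and $\rho(\tilde h)\le(1+\eta)\rho(h)$. Let $\nu$ have distribution function $\tilde h$. Since $1/\theta=\int_\theta^\infty u^{-2}du$, we have $\rho(\nu)=\rho(\tilde h)$.

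If $\mu$ is supported on $0/1$ vectors and has mean $y$, then $q_\theta(\mu)_i=\one[\theta\le y_i]$. Hence $\int q_\theta(\mu)\,d\nu(\theta)=\tilde h(y)\ge h(y)$, and~\eqref{eq:feas} holds by validity. Lemma~\ref{lem:pot} gives the ratio $(1+\eta)\rho(h)$, which can be made arbitrarily close to $\rho(\cT)$.
\end{proof}

\paragraph{Running Time.}
Our theorems place no limit on computation. In the setting of~\cite{AGKP}, however, the dimension bound against \dyn{} can be achieved efficiently. We run the algorithm on the finite set $V_j$, with $\nu$ uniform on $(\delta,b)$ and $c(x)=\sum_ic_ix_i$. By~\eqref{eq:quant},
\[
\Phi(\mu)=\sum_ic_i\int\int_{(Q_\theta)_i}^1\bigl(\mu\{y:y_i\ge z\}-\theta\bigr)^+\,dz\,\frac{d\nu(\theta)}{\theta},
\]
which is a convex function of $k$ probabilities. Each $(Q_\theta)_i$ is a step function of $\theta$ that gains at most $k$ pieces per step. Minimizing $\Phi$ to within $\eta$ preserves feasibility and adds $\eta$ to the right side of~\eqref{eq:eps}. Since $\int c(q_{\theta-\eps}-q_{\theta+\eps})\,d\theta\le2\eps c(\one)$, Lemma~\ref{lem:cost} then holds with additive error $\eta/\eps+4\eps c(\one)/(\delta(b-\delta))$. Taking $\eps=\sqrt\eta$, the ellipsoid method makes this error exponentially small in polynomial time.

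\subsection{Robust Algorithm for the Online Covering Problem}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
For each $\ell\ge0$, keep a copy of the algorithm of Theorem~\ref{thm:dim} for dimension $2^{2^\ell}-2$. Send each step to the first copy whose dimension is at least $D_j$. Copy $\ell$ costs $O(2^\ell)\cdot\hull$. Since $c(x\vee y)\le c(x)+c(y)$, the coordinatewise maximum of the copies costs $O(\log(D+2))\cdot\hull$.

Next, following~\cite{AGKP}, we use this solution and that of the $\alpha$-competitive algorithm as the two suggestions of a new instance. Its steps have dimension at most $1$. Both solutions only increase, so its benchmark is at most the smaller of their final costs. Theorem~\ref{thm:dim} finishes the proof.
\end{proof}

\subsection{Lower Bound for the Online Covering Problem}\label{sec:lower}

We prove Theorem~\ref{thm:exact}(b) by extracting a valid function from an arbitrary algorithm. Fix a randomized algorithm whose expected cost is at most $C\cdot\dyn$ on every $\cT$-instance with unit costs. A \emph{test} is a triple $(K,V,y)$ with $(K,V)\in\cT$ and $y\in\conv V$. Fix a finite list of tests, and let $d^*$ be the largest arity in it.

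In our instance, the probability that a variable belongs to a hidden solution performs a random walk. The function that we extract records how much the algorithm holds of a variable, on average, when this probability first reaches a given level. The walks of different variables must respect all constraints presented so far. We arrange this by driving them all with one copy of Moran's population process~\cite{Moran}.

\paragraph{Parameters.}
Fix $\eta\in(0,\frac12)$ and an integer $N\ge2$. By \emph{the walk}, we mean the Markov chain on $\{0,\dots,N\}$ that moves from $\ell$ to each of $\ell\pm1$ with probability $\frac{\ell(N-\ell)}{N(N-1)}$, and otherwise stays put. It is a martingale that is eventually absorbed at $0$ or $N$. Started at $1$, it therefore reaches $\ell\in[N]$ with probability $1/\ell$. Choose $L\ge1$ such that it reaches each $\ell\in[N]$ within $L$ steps with probability at least $(1-\eta)/\ell$. Let $T=\lceil L/\eta\rceil$.

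\paragraph{Variables.}
There is one variable for each tuple $\sigma=(s,e,\pi_1,\dots,\pi_T)$. Here $s\in[T]$ is a \emph{birth time}, $e\in[d^*]$ is a label, and each $\pi_t$ is a permutation of $[N]$. Let $n$ be the number of variables.

The adversary draws independent maps $\omega_1,\omega_2,\ldots:[N]\to[N]$. Each map picks a uniform ordered pair $z\ne z'$, sends $z$ to $z'$, and fixes all other points. The \emph{state} of $\sigma$ is the subset of $[N]$ given by $X_t(\sigma)=\emptyset$ for $t<s$ and
\[
X_s(\sigma)=\pi_s(\{1\}),\qquad X_t(\sigma)=\pi_t\bigl(\omega_t^{-1}(X_{t-1}(\sigma))\bigr)\quad\text{for }t>s.
\]
For the analysis, we continue beyond time $T$, with $\pi_t$ equal to the identity.

\paragraph{Constraints.}
The input has $T$ rounds. In round $t$, each template $(K,V)$ in the list is applied, in a fixed order, to every tuple $(\sigma_1,\dots,\sigma_d)$ of distinct variables such that
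\begin{itemize}
\item[(i)] all $\sigma_i$ have birth time at most $t$ and have the same $\pi_{t+1},\dots,\pi_T$, and
\item[(ii)] for every $z\in[N]$, the vector $(\one[z\in X_t(\sigma_i)])_{i\in[d]}$ dominates some member of $V$.
\end{itemize}
Let $x_t(\sigma)$ be the algorithm's value of $\sigma$ after round $t$. It depends only on $\sigma$, on $\omega_1,\dots,\omega_t$, and on the algorithm's coins.

From now on, $\sigma$ is a uniformly random variable of the instance, independent of everything else, and $Z_t=|X_t(\sigma)|$. Taking the preimage under $\omega_t$ adds $z$ to a set that contains $z'$ but not $z$. It removes $z$ from a set that contains $z$ but not $z'$, and it changes no other set. This has two consequences.
\begin{itemize}
\item[(W1)] Given $\sigma$, the coins, and $\omega_1,\dots,\omega_t$ with $t\ge s$, the process $Z_t,Z_{t+1},\dots$ is the walk.
\item[(W2)] Given $s$, the coins, and \emph{all} the maps $\omega_t$, the process $Z_s,\dots,Z_T$ is also the walk. Indeed, $\pi_t$ makes $X_t(\sigma)$ uniform among the sets of its size, whatever the earlier states were.
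\end{itemize}

First, we bound the benchmark.

\begin{lemma}\label{lem:bench}
$\E[\dyn]\le n/N$, and hence $\E[x_T(\sigma)]\le C/N$.
\end{lemma}
\begin{proof}
Let $S$ be the set of variables whose state at time $T$ contains $1$. Consider a tuple presented in round $t$. By (i), there is a single map $\Gamma:[N]\to[N]$ with $X_T(\sigma_i)=\Gamma^{-1}(X_t(\sigma_i))$ for all $i$. So $\sigma_i\in S$ exactly when $\Gamma(1)\in X_t(\sigma_i)$. By (ii), the indicator vector of $S$ dominates a suggestion for this tuple. Thus $\dyn\le|S|$. Finally, $\pi_T$ is uniform, so $\Pr[\sigma\in S]=\E[Z_T]/N=1/N$.
\end{proof}

For $\ell\in[N]$, let $\tau_\ell$ be the first time $t$ with $Z_t=\ell$. Summing over the birth time shows that for $L<t\le T$,
\begin{equation}\label{eq:hit}
\Pr[\tau_\ell=t]=\frac1T\Pr[\text{the walk from $1$ reaches $\ell$ within $t-1$ steps}]\ge\frac{1-\eta}{T\ell}.
\end{equation}
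For these $t$, define
\[
f_t(\ell)=\E[x_t(\sigma)\mid\tau_\ell=t].
\]
Let $w_\ell=\frac1{\ell(\ell+1)}$ for $1\le\ell<N$, and $w_N=\frac1N$. These weights sum to $1$. Next, we show that some $f_t$ is cheap.

\begin{lemma}\label{lem:cheap}
For some $t\in(L,T]$, we have $\sum_\ell w_\ell f_t(\ell)\le\frac{C}{N(1-\eta)^2}$.
\end{lemma}
\begin{proof}
Let $Z^*=\max_{t\ge1}Z_t$. The walk started at $\ell$ never exceeds $\ell$ with probability $\ell w_\ell$. By (W1), given $\tau_\ell=t$, the event $Z^*=\ell$ has this probability and is independent of $x_t(\sigma)$. The events $\{\tau_\ell=t,\ Z^*=\ell\}$ are disjoint, and $x_T\ge x_t$. Using~\eqref{eq:hit},
\[
\E[x_T(\sigma)]\ge\sum_{t=L+1}^T\sum_{\ell=1}^N\Pr[\tau_\ell=t]\cdot\ell w_\ell\cdot f_t(\ell)
\ge\frac{1-\eta}T\sum_{t=L+1}^T\sum_{\ell=1}^Nw_\ell f_t(\ell).
\]
Since $T-L\ge(1-\eta)T$, the claim follows from Lemma~\ref{lem:bench}.
\end{proof}

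On the other hand, every $f_t$ inherits feasibility from the algorithm.

\begin{lemma}\label{lem:couple}
Let $(K,V)$ be a template of arity $d$ in the list, and let $v^1,\dots,v^N\in V$. Suppose that $\ell_1,\dots,\ell_d\in[N]$ satisfy $\ell_i\ge\sum_zv^z_i$. Then $(f_t(\ell_1),\dots,f_t(\ell_d))\in K$ for all $t\in(L,T]$.
\end{lemma}
\begin{proof}
Choose sets $Y_i\subseteq[N]$ of size $\ell_i$ that contain $\{z:v^z_i=1\}$. Condition on all the maps $\omega$ and on the coins. The event $\tau_{\ell_i}=t$ now depends only on the \emph{history} $(s,\pi_1,\dots,\pi_{t-1})$ of $\sigma$. By (W2), its probability is unaffected by the conditioning.

We build a random tuple $(\sigma_1,\dots,\sigma_d)$. Draw a uniform permutation $\gamma$ of $[N]$, a uniform common suffix $\pi_{t+1},\dots,\pi_T$, and uniform distinct labels $e_1,\dots,e_d$. Independently, draw the history of each $\sigma_i$ uniformly among those with $\tau_{\ell_i}=t$. Finally, draw the permutation $\pi_t$ of $\sigma_i$ uniformly among those that give $X_t(\sigma_i)=\gamma(Y_i)$.

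The variables in this tuple are distinct and satisfy (i) and (ii). So the tuple is presented in round $t$, and $(x_t(\sigma_i))_i\in K$. Moreover, $\gamma(Y_i)$ is a uniform set of size $\ell_i$. Hence the permutation $\pi_t$ of $\sigma_i$ is uniform and independent of its history, label, and suffix. In other words, $\sigma_i$ is distributed as $\sigma$ conditioned on $\tau_{\ell_i}=t$. By convexity of $K$,
\[
\bigl(\E[x_t(\sigma)\mid\tau_{\ell_i}=t,\ \omega,\ \text{coins}]\bigr)_{i\in[d]}\in K .
\]
Now average over $\omega$ and the coins. Each event $\tau_{\ell_i}=t$ is independent of them, so the $i$-th coordinate averages to $f_t(\ell_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Let $\eps>0$. We first find a non-decreasing $h:[0,1]\to[0,1]$ such that
\begin{equation}\label{eq:approx}
\rho(h)\le C+\eps,\qquad\text{and}\qquad\operatorname{dist}_\infty(h(y),K)\le\eps\ \text{ for every test $(K,V,y)$ in the list.}
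\end{equation}
Choose $\eta$ with $C(1+\eta)/(1-\eta)^2\le C+\eps$. For each test, write $y$ as a convex combination of $V$. Round the coefficients to multiples of $1/N$, each by less than $1/N$, keeping their sum equal to $1$. This gives $v^1,\dots,v^N\in V$; let $m_i=\sum_zv_i^z$. If $y_i=0$, then $m_i=0$. Take $N$ so large that $C/(N(1-\eta)^2)\le\eps$ and that, in every test, $1\le m_i\le(1+\eta)Ny_i$ whenever $y_i>0$.

Let $t$ be given by Lemma~\ref{lem:cheap}. Define $\bar f(0)=0$ and $\bar f(\ell)=\min_{\ell'\ge\ell}f_t(\ell')$ for $\ell\in[N]$, and set
\[
h(u)=\bar f\bigl(\min\{N,\lfloor(1+\eta)Nu\rfloor\}\bigr).
\]
This function is non-decreasing. A change of variables gives
\[
\rho(h)=(1+\eta)N\sum_\ell w_\ell\bar f(\ell)\le C+\eps .
\]
For each test, apply Lemma~\ref{lem:couple} at the levels that attain the minima defining $\bar f(\max\{1,m_i\})$. It shows that $(\bar f(\max\{1,m_i\}))_i\in K$. If $y_i>0$, the $i$-th entry of this vector is at most $h(y_i)$. If $y_i=0$, it equals $\bar f(1)\le\sum_\ell w_\ell\bar f(\ell)\le\eps$. Since $K$ is upward closed, \eqref{eq:approx} follows.

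It remains to pass to all tests at once. By Tychonoff's theorem, the non-decreasing functions $[0,1]\to[0,1]$ form a compact space under pointwise convergence. On this space, $\rho$ is lower semicontinuous, since it is the supremum of the lower sums
\[
h(1)+\sum_{i<m}h(u_i)\Bigl(\frac1{u_i}-\frac1{u_{i+1}}\Bigr),\qquad 0<u_1<\dots<u_m=1 .
\]
So for each $\eps$ and each finite list, \eqref{eq:approx} defines a non-empty closed set. Any finitely many of these sets contain a common one, obtained by merging the lists and taking the smallest $\eps$. Hence some $h$ lies in all of them. As each $K$ is closed, this $h$ is valid for $\cT$, and $\rho(h)\le C$. Therefore $C\ge\rho(\cT)$.
\end{proof}

\section{Online Set Cover}\label{sec:sc}

In fractional set cover, the variables are sets and each constraint is an element. Let $\mathcal S_r$ be the class in which every element lies in $r$ sets, each of which is suggested. Its only template has $K=\{x\in[0,1]^r:\sum_ix_i\ge1\}$, and $V$ consists of the $r$ unit vectors. Its steps have dimension at most $r-1$. To evaluate our formula, we use the following known result.

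\begin{theorem}[Wang and Wang~\cite{WW}]\label{thm:ww}
Suppose a distribution on $[\delta,b]$ has a monotone density, and its mean $m$ satisfies $\delta+\frac{b-\delta}r\le m\le b-\frac{b-\delta}r$. Then there are $r$ random variables, each with this distribution, whose sum is $rm$ almost surely.
\end{theorem}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dim}]
Let $r=D+1$. By Theorem~\ref{thm:exact}(b), it suffices to show that $\rho(h)\ge R_r$ for every $h$ that is valid for $\mathcal S_r$. Validity says that $\sum_ih(y_i)\ge1$ for every probability vector $y\in[0,1]^r$. We may assume $\rho(h)<\infty$, so that $h(0)=0$ and hence $h(1)=1$. This settles $D=0$.

For $D\ge1$, take any $\lambda\ge D$, and set $\delta=1/(\lambda+D)$ and $b=1-D\delta$. For $u\le\delta$, validity gives $h(1-Du)+D\,h(u)\ge1$. Multiply by $D/(1-Du)^2$ and integrate over $[0,\delta]$. Since $Du\le\frac12$, we have $D^2/(1-Du)^2\le1/u^2$, and so
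\begin{equation}\label{eq:outer}
h(1)+\int_0^\delta\frac{h(u)}{u^2}\,du+\int_b^1\frac{h(u)}{u^2}\,du\ \ge\ \frac1b .
\end{equation}
For $D=1$, the choice $\lambda=1$ gives $\rho(h)\ge2=R_2$.

For $D\ge2$, choose $\lambda\ge D$ with
\begin{equation}\label{eq:root}
r\ln\lambda=\frac{(\lambda-1)(\lambda+D)}\lambda .
\end{equation}
Such a $\lambda$ exists: at $\lambda=D$ we have $(D+1)\ln D\ge2(D-1)$, while the right side is larger for large $\lambda$. Consider the distribution on $[\delta,b]$ with density proportional to $u^{-2}$. By~\eqref{eq:root}, its mean is
\[
\frac{\ln\lambda}{1/\delta-1/b}=\frac1r=\delta+\frac{b-\delta}r .
\]
Theorem~\ref{thm:ww} gives a random probability vector whose $r$ coordinates all have this distribution. By validity, $h$ has mean at least $1/r$ under it. That is, $\int_\delta^bh(u)u^{-2}du\ge\frac1r(\frac1\delta-\frac1b)$. Adding~\eqref{eq:outer} and using~\eqref{eq:root},
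\[
\rho(h)\ge\frac1b+\frac1r\Bigl(\frac1\delta-\frac1b\Bigr)=\frac{(\lambda+D)^2}{r\lambda}=\frac{(\lambda+D)\ln\lambda}{\lambda-1}\ge R_r.\qedhere
\]
\end{proof}

These instances have linear constraints, unit costs, and $D+1$ suggestions per step. So if nothing is known about the suggestions except their number $k$, the optimal ratio in the setting of~\cite{AGKP} is $R_k$.

\section{Online Covering with Overlapping Suggestions}\label{sec:overlap}

Predictors trained on the same data may agree on much of what they suggest, without forming a low-dimensional set. For an integer $p\ge2$, say that the suggestions in a step are \emph{$p$-overlapping} if the coordinatewise minimum of any $p$ of them, with repetition allowed, is feasible. The minimum of all the suggestions need not be feasible.

\begin{theorem}
With any number of $p$-overlapping suggestions per step, fractional or integral, the optimal competitive ratio against \dyn{} is exactly $\frac p{p-1}$. The lower bound holds for linear constraints and unit costs.
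\end{theorem}
\begin{proof}
Let $\nu$ have density $p\theta^{p-1}$, the density of the maximum of $p$ independent uniform variables. Then $\int q_\theta(\mu)\,d\nu(\theta)$ is the expected coordinatewise minimum of $p$ independent samples from $\mu$. It is feasible because $K_j$ is convex. Lemma~\ref{lem:pot} gives the ratio $\rho(\nu)=\frac p{p-1}$.

For the lower bound, we define a template for each $k\ge p$. Its coordinates are the non-empty sets $A\subseteq[k]$, and its $s$-th suggestion is $(\one[s\in A])_A$. Put $\beta_\ell=\frac k{\ell(\ell+1)}$ for $\ell<k$, and $\beta_k=1$. The constraint is
\[
\sum_A\frac{\beta_{|A|}}{\binom k{|A|}}\,x_A\ \ge\ B_k,\qquad\text{where }B_k=\sum_{\ell=1}^k\beta_\ell\,\frac{\binom\ell p}{\binom kp}.
\]
The minimum of any $p$ distinct suggestions satisfies it with equality. The average of all the suggestions has coordinates $|A|/k$. Hence any $h$ that is valid for these templates satisfies
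\[
\rho(h)\ge\sum_{\ell=1}^k\beta_\ell\,h(\ell/k)\ge B_k,
\]
because the middle expression is a lower sum for $\rho(h)$. As $k\to\infty$, bounded convergence gives $B_k\to1+\int_0^1u^{p-2}du=\frac p{p-1}$. Now apply Theorem~\ref{thm:exact}(b).
\end{proof}

\section{Box Constraints and Online Facility Location}\label{sec:box}

Anand \emph{et al.}~\cite{AGKP} also study covering with box constraints. The variables are $y_i,x_{ij}\in[0,1]$, subject to $x_{ij}\le y_i$, and the cost is $\sum_ic_iy_i+\sum_{i,j}d_{ij}x_{ij}$. Step $j$ reveals the costs $d_{ij}$ and the constraint $\sum_ia_{ij}x_{ij}\ge1$. A suggestion gives feasible values to the variables $y_i$ and to the variables $x_{ij}$ of that step, and is zero elsewhere. Fractional facility location is the case $a_{ij}=1$, where $y_i$ opens facility $i$ and $x_{ij}$ connects client $j$ to it. Their ratio of $O(\log k)$ improves in the same way.

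\begin{theorem}
Suppose that the suggestions in each step lie in an affine space of dimension at most $D$. For every $\eps>0$, online covering with box constraints, and in particular fractional facility location, has a deterministic algorithm of cost at most $(R_{D+1}+\eps)\cdot\hull$.
\end{theorem}
\begin{proof}
Run the algorithm of Theorem~\ref{thm:dim} and ignore the box constraints. Every suggestion satisfies $x_{ij}\le y_i$. This inequality is preserved by convex combinations, quantiles, coordinatewise maxima, and integration against $\nu$. So the output satisfies it too. Before step $j$, the coordinate $x_{ij}$ is zero in every suggestion and every $Q_\theta$, so $d_{ij}$ is not needed earlier.
\end{proof}

\section{Future Directions}

We have bounded the cost of combining predictions in terms of their dimension, and determined it exactly for every class of $0/1$ predictions. Algorithm~1 also handles fractional suggestions, but we have no exact formula for an arbitrary class of them. Our lower bound uses very large instances, and it would be useful to know how quickly the optimal ratio approaches $\rho(\cT)$ as $n$ grows. Two further questions are whether a similar formula holds for algorithms that must output integral solutions, and what the exact ratio is against the best of $k$ fixed experts.

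{\small
\begin{thebibliography}{99}
\bibitem{AAABN} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor. The online set cover problem. \emph{SIAM J. Comput.}, 39(2), 2009.
\bibitem{AGKP} K.~Anand, R.~Ge, A.~Kumar, and D.~Panigrahi. Online algorithms with multiple predictions. In \emph{ICML}, 2022. arXiv:2205.03921.
\bibitem{AJX} S.~Assadi, M.~Jiang, and M.~Xiang. Semi-streaming matching in a single pass II: Greedy is optimal. arXiv:2607.14656, 2026.
\bibitem{Bach} F.~Bach. Submodular functions: from discrete to continuous domains. \emph{Math. Program.}, 175, 2019.
\bibitem{BMS} \'E.~Bamas, A.~Maggiori, and O.~Svensson. The primal-dual method for learning augmented algorithms. In \emph{NeurIPS}, 2020.
\bibitem{BN} N.~Buchbinder and J.~Naor. Online primal-dual algorithms for covering and packing. \emph{Math. Oper. Res.}, 34(2), 2009.
\bibitem{ELW} P.~Embrechts, H.~Liu, and R.~Wang. Quantile-based risk sharing. \emph{Oper. Res.}, 66(4), 2018.
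\bibitem{GLSSZ} E.~Grigorescu, Y.-S.~Lin, S.~Silwal, M.~Song, and S.~Zhou. Learning-augmented algorithms for online linear and semidefinite programming. In \emph{NeurIPS}, 2022.
\bibitem{GN} A.~Gupta and V.~Nagarajan. Approximating sparse covering integer programs online. \emph{Math. Oper. Res.}, 39(4), 2014.
\bibitem{KMPS} T.~Kesselheim, M.~Molinaro, K.~Patton, and S.~Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
\bibitem{KY} C.~Koufogiannakis and N.~E.~Young. Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost. \emph{Algorithmica}, 66(1), 2013.
\bibitem{KMTV} A.~Kumar, R.~Manokaran, M.~Tulsiani, and N.~K.~Vishnoi. On LP-based approximability for strict CSPs. In \emph{SODA}, 2011.
\bibitem{LV} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. \emph{J. ACM}, 68(4), 2021.
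\bibitem{Moran} P.~A.~P.~Moran. Random processes in genetics. \emph{Proc. Cambridge Philos. Soc.}, 54, 1958.
\bibitem{Nguyen} K.~T.~Nguyen. Online covering with multiple experts. In \emph{ALT}, PMLR 313, 2026.
\bibitem{Rado} R.~Rado. A theorem on general measure. \emph{J. London Math. Soc.}, 21, 1946.
\bibitem{Rag} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{STOC}, 2008.
\bibitem{TZ} Z.~G.~Tang and Y.~Zhang. A tight bound on online vertex cover under edge arrivals. arXiv:2608.04994, 2026.
\bibitem{WW} B.~Wang and R.~Wang. The complete mixability and convex minimization problems with monotone marginal densities. \emph{J. Multivariate Anal.}, 102(10), 2011.
\end{thebibliography}
}
\end{document}
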